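# $K$ Users Caching $N$ Files: Approaching the Optimal Uncoded-Placement Rate with Quasi-Polynomial File Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The caching schemes with the best known rates split each file into a number of pieces that is exponential in the number of users $K$. We show that files of $K^{O(\log\log K)}$ bits suffice to come within any fixed $\varepsilon$ of the optimal many-user rate under uncoded placement, for any fixed ratio $M/N$ and any number of files $N$. For fixed $N$, a second scheme with coded placement and the same file-size bound covers small caches. For two files, the two schemes approach the entire many-user tradeoff of linear codes. We also determine the optimal linear rate for two files, every $K$ and every $M\ge 3/4$, and prove that a linear scheme attaining it exactly at $M=1$, with $K$ even, needs files of at least $\binom{K}{K/2}$ symbols.

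---

In the caching problem of Maddah-Ali and Niesen [1], a server holds $N$ files of $F$ symbols each. Each of $K$ users stores at most $MF$ symbols before the requests are known. Every user then asks for one file, and the server broadcasts at most $RF$ symbols, from which all users must decode without error. A scheme is *linear* if the caches and broadcasts are linear functions of the files over a finite field. Its placement is *uncoded* if the caches hold plain file symbols.

Sahraei and Gastpar [2] drew attention to the case of a few files and very many users. They lowered the rate for two files by caching sums of subfiles, and they examined how long the files must be. Better rates followed. Write

$$\rho_N(x)=x+x^2+\dots+x^N .$$

Yu, Maddah-Ali and Avestimehr [3] found the optimal rate under uncoded placement, which tends to $\rho_N(1-M/N)$ as $K$ grows. Tian and Chen [4] improved on it for small caches by coding the placement. At a fixed cache size, all these schemes use files of exponential length in $K$.

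Much work has gone into shortening the files; see [5] and the review in [9]. At fixed $M/N$, placement delivery arrays reduce the exponent by a constant factor [6]. Hypergraph constructions reach size $\exp(K^{c})$ with $c<1$, at a constant but larger rate [7]. Dense Ruzsa–Szemerédi graphs give linear size at the growing rate $K^{\delta}$ [8].

We prove that quasi-polynomial size costs an arbitrarily small amount of rate. For fixed $0<p<1$, both pairs

$$(M,R)=\big(Np,\ \rho_N(1-p)\big)\qquad\text{and}\qquad (M,R)=\big(\rho_N(p),\ N(1-p)\big)$$

can be approached to any fixed accuracy with files of $K^{O(\log\log K)}$ bits. The implied constant is independent of $N$ for the first pair and depends on $N$ for the second. For two files we add converses for linear schemes, on both the rate and the file size.

Our indexing of symbols, by nearly orthogonal directions and periodic layers in each direction, comes from the construction of induced matchings by Fischer et al. [10], as refined by Goel, Kapralov and Khanna [11]. If each matching of [11] is read as a user, one already gets rate close to $1$ at $M/N$ close to $1/2$. The new part is the algebra built on this geometry, which gives every memory ratio, the savings from repeated requests, and the coded placement.

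Section I gives an example. Section II describes the schemes and Section III analyzes them. Section IV compares them with earlier work and states the converses, which are proved in the appendices.

## I. Example

We sketch how two files $A,B$ can be served at $R=1$ with $M$ close to $3/4$. This is a special case of the scheme proved correct in Section III.

Give user $k$ two $0/1$ vectors $a_k,b_k$ of weight $w$, so that any two of the $2K$ vectors overlap in far fewer than $w$ places. Length $n=O(\log K)$ suffices. Let $G=\mathbb Z_{2w}^{\,n}$. A point $x\in G$ is *low* for a vector $g$ if $\langle x,g\rangle \bmod 2w$ is less than $w$, and *high* otherwise. Adding $g$ exchanges low and high. Adding one of the other vectors changes the status of only a small fraction of the points. We ignore those points here; the user handles them with a little extra memory.

Each file is a pair of binary functions on $G$, written $A=(A',A'')$ and $B=(B',B'')$. At the point $x$, user $k$ stores the following.

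| | low for $b_k$ | high for $b_k$ |
|---|---|---|
| **low for $a_k$** | nothing | $B(x-b_k)$ |
| **high for $a_k$** | $A(x-a_k)$ | $A(x-a_k)\oplus B(x-b_k)$ |

This occupies $3/4$ of a file. Let $g_k$ be $a_k$ or $b_k$ according to the request of user $k$, and put $(Yv)(x)=\bigoplus_k v(x+g_k)$. The server sends $A''\oplus YA'$ and $B''\oplus YB'$, so $R=1$.

Suppose user $k$ wants $A$. By linearity it suffices to show that a zero cache and a zero broadcast force $A=0$. Call a pair $(v',v'')$ *consistent* if $v''=Yv'$. Both files are consistent.

A consistent pair supported on the high points of $a_k$ is zero, because at a low point $x$ the only surviving term of $(Yv')(x)$ is $v'(x+a_k)$. On the other hand, $b_k$ does not occur in $Y$, so $Y$ does not mix its low and high points. The contribution of $B$ to the cache is therefore consistent.

The contribution of $A$ equals that of $B$, so it too is consistent. It is supported on the high points of $a_k$, so it vanishes. Thus $A$ is zero on the low points of $a_k$, and the same observation gives $A=0$.

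## II. Formal Description of the Caching Algorithms

Fix integers $1\le t<h$ and $\Delta\ge3$, and let $K\ge2$. We describe three schemes over the field $\mathbb F$ with $2^{\lceil\log_2h\rceil}$ elements.

- Scheme U has uncoded placement.
- Scheme U′ is a simpler version of U for large $N$.
- Scheme C has coded placement and assumes $\Delta\ge N$.

### A. Indexing the Symbols

The set of *labels* is $\mathcal K=[K]$ for U and U′, and $\mathcal K=[K]\times[N]$ for C. Put

$$\lambda=\lceil\log_2|\mathcal K|\rceil,\qquad w=h\Delta\lambda,\qquad b=6h\Delta .$$

The fraction of words in $[b]^w$ that agree with a given word in at least $\lambda$ positions is at most

$$\binom w\lambda b^{-\lambda}\le (e/6)^\lambda<2^{-\lambda}.$$

We can therefore greedily choose one word per label so that any two agree in fewer than $\lambda$ positions. Replacing each letter by its indicator vector gives $g_\kappa\in\{0,1\}^{bw}$ with

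$$\langle g_\kappa,g_\kappa\rangle=w,\qquad 0\le\langle g_\kappa,g_{\kappa'}\rangle<\lambda\quad(\kappa\ne\kappa'). \tag{1}$$

Let $G=\mathbb Z_{hw}^{\,bw}$, so that

$$|G|=(h^2\Delta\lambda)^{6h^2\Delta^2\lambda}. \tag{2}$$

For $x\in G$, define the *layer* $c_\kappa(x)\in\{0,\dots,h-1\}$ and the *offset* $r_\kappa(x)\in\{0,\dots,w-1\}$ by

$$\langle x,g_\kappa\rangle\equiv w\,c_\kappa(x)+r_\kappa(x)\pmod{hw}.$$

For uniform $x$, they are uniform and independent. Adding $g_\kappa$ raises the layer by one modulo $h$ and preserves the offset. For $m=0,1,2,3$ set

$$\mathcal H_\kappa(m)=\{x:\ c_\kappa(x)\ge t,\ \ r_\kappa(x)\ge mh\lambda\}.$$

A *block* is a function $G\to\mathbb F$, and so consists of $|G|$ symbols. An array of blocks is *supported* on a set if all its blocks vanish outside that set. The translations $(T_gv)(x)=v(x+g)$ act on blocks and commute with each other.

Choose distinct $z_0,\dots,z_{h-1}\in\mathbb F$, and let $\alpha_{ij}=1/(z_i-z_j)$ for $t\le i<h$ and $0\le j<t$. Every square submatrix of this Cauchy matrix is invertible. Define $(h-t)\times t$ matrices of operators by

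$$Y_\kappa=\big(\alpha_{ij}\,T_{(i-j)g_\kappa}\big)_{i,j},\qquad Y_S=\sum_{\kappa\in S}Y_\kappa\quad(S\subseteq\mathcal K).$$

Finally, let

$$P_S=\begin{pmatrix}I_t\\ Y_S\end{pmatrix},\qquad Q_S=\begin{pmatrix}-Y_S& I_{h-t}\end{pmatrix}.$$

The image of $P_S$ equals the kernel of $Q_S$. We denote this space by $\mathcal L_S$. It consists of the vectors $(v,Y_Sv)$ of $h$ blocks, and it is invariant under translations.

### B. Placement Strategy

*Schemes U and U′.* In U, file $W_n$ is an array of blocks with indices $(i_0,i_1,\dots,i_N)$. The index $i_n$ ranges over $\{0,\dots,t-1\}$, and all the others range over $\{0,\dots,h-1\}$. In U′, each file is a vector of $t$ blocks. In both schemes, user $k$ stores the values of all blocks at the points outside $\mathcal H_k(3)$.

*Scheme C.* File $W_n$ consists of subfiles $W_{n,i}$, $t\le i<h$, each a vector of $h$ blocks. Let $\Pi_{\kappa,j}$ keep the values on the layer $c_\kappa=j$ and set all others to zero. For user $k$, file $n$ and $0\le j<t$, define

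$$V_{k,n,j}=\sum_{i=t}^{h-1}T_{(j-i)g_\kappa}\,\Pi_{\kappa,j}\,W_{n,i},\qquad \kappa=(k,n). \tag{3}$$

The $i$th term moves layer $j$ of $W_{n,i}$ to layer $i$ and preserves offsets. User $k$ stores two things:

1. The sums $Z_{k,j}=\sum_nV_{k,n,j}$ for $0\le j<t$. They vanish at points where $c_{(k,n)}<t$ for every $n$, and those points are omitted.
2. For each $n$, the values of $W_n$ at the points with $r_{(k,n)}<h\lambda$.

### C. Delivery Strategy

Let user $k$ request file $d_k$, and put $S_n=\{k:d_k=n\}$.

*Scheme U′.* The server sends $\sum_nY_{S_n}W_n$.

*Scheme U.* A superscript $(m)$ means that a matrix acts on the index $i_m$ of an array. The server forms

$$X=\sum_{n=1}^NP_{S_n}^{(n)}\,Q_{S_n}^{(0)}\,W_n . \tag{4}$$

In this array $i_0$ takes $h-t$ values and each other index takes $h$ values. The server sends only the entries for which at least one of $i_1,\dots,i_N$ is less than $t$.

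*Scheme C.* With $S=\{(k,d_k):k\in[K]\}$, the server sends $Q_SW_{n,i}$ for all $n$ and $i$.

## III. Analysis

### A. Correctness

All three schemes rest on the following proposition.

**Proposition 1.** *Let $S\subseteq\mathcal K$ and $\kappa\in\mathcal K$.*

*(a) Suppose $\kappa\notin S$ and $m\ge1$. If $v$ is supported on $\{c_\kappa=c,\ r_\kappa\ge mh\lambda\}$, then $Y_Sv$ is supported on $\{c_\kappa=c,\ r_\kappa\ge(m-1)h\lambda\}$.*

*(b) Suppose $\kappa\in S$. The only element of $\mathcal L_S$ supported on $\mathcal H_\kappa(1)$ is zero.*

*Proof.* (a) Each translation in $Y_S$ moves a point $x$ of the support to $x-\sigma g_{\kappa'}$, where $1\le\sigma<h$ and $\kappa'\neq\kappa$. By (1), this lowers $\langle x,g_\kappa\rangle$ by an amount in $[0,h\lambda)$.

(b) Let $v$ and $Y_Sv$ be supported on $\mathcal H_\kappa(1)$. Applying (a) to $S\setminus\{\kappa\}$ shows that $Y_\kappa v$ vanishes on the layers $0,\dots,t-1$.

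Fix $x$ in layer $0$ and write $v_j[a]=v_j(x+ag_\kappa)$. The point $x+ag_\kappa$ lies in layer $a\bmod h$, so

$$\sum_{j=0}^{t-1}\alpha_{ij}\,v_j[c+i-j]=0\qquad(0\le c<t,\ \ t\le i<h).$$

Collect the equations with a given value $\sigma=c+i$, where $t\le\sigma\le h+t-2$. They are indexed by

$$I_\sigma=\{i:\ t\le i<h,\ \ 0\le\sigma-i<t\}.$$

Since $1\le\sigma-j\le h+t-2$, the support condition gives $v_j[\sigma-j]=0$ unless $j$ belongs to

$$J_\sigma=\{j:\ 0\le j<t,\ \ t\le\sigma-j<h\}.$$

The map $i\mapsto\sigma-i$ is a bijection from $I_\sigma$ to $J_\sigma$. The remaining unknowns thus satisfy a square homogeneous Cauchy system, and they vanish. Varying $\sigma$ and $x$ covers every $v_j$ at every point of the layers $t,\dots,h-1$. Hence $v=0$. ∎

Fix a user $k$ and let $n=d_k$. By linearity, it suffices to show that $W_n=0$ whenever the cache of user $k$ and the broadcast are both zero.

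*Scheme U′.* All files are supported on $\mathcal H_k(3)$. By part (a), the vector

$$Y_{S_n}W_n=-\sum_{m\ne n}Y_{S_m}W_m$$

is supported on $\mathcal H_k(2)$. Part (b), applied to $(W_n,Y_{S_n}W_n)$, gives $W_n=0$.

*Scheme U.* Matrices acting on different indices commute, because their entries commute. Since $Q_{S_m}P_{S_m}=0$ for every $m$, equation (4) gives

$$Q_{S_1}^{(1)}\cdots Q_{S_N}^{(N)}X=0 .$$

Each $Q_{S_m}$ ends in an identity matrix, so this relation expresses every omitted entry of $X$ through transmitted entries. Thus $X=0$.

All files are supported on $\mathcal H_k(3)$. By two applications of (a), each term of (4) belonging to a file $m\ne n$ is supported on $\mathcal H_k(1)$. Hence so is $P_{S_n}^{(n)}Q_{S_n}^{(0)}W_n$. Fixing all its indices except $i_n$ gives an element of $\mathcal L_{S_n}$, which vanishes by (b). As $P_{S_n}$ is injective, $Q_{S_n}^{(0)}W_n=0$.

Now fixing all indices of $W_n$ except $i_0$ also gives an element of $\mathcal L_{S_n}$. A second use of (b) yields $W_n=0$.

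*Scheme C.* Every $W_{m,i}$ lies in $\mathcal L_S$ and vanishes where $r_{(k,m)}<h\lambda$.

Let $m\neq n$, so that $\kappa=(k,m)\notin S$, and write $W_{m,i}=(v,Y_Sv)$. Applying (a) to each layer of $v$ gives $\Pi_{\kappa,j}Y_Sv=Y_S\Pi_{\kappa,j}v$. Hence $\Pi_{\kappa,j}W_{m,i}\in\mathcal L_S$, and translation invariance gives $V_{k,m,j}\in\mathcal L_S$.

Since $Z_{k,j}=0$, it follows that $V_{k,n,j}\in\mathcal L_S$ as well. This vector is supported on $\mathcal H_{(k,n)}(1)$, so it is zero by (b). The terms of (3) occupy different layers, so each is zero. Therefore $W_{n,i}$ vanishes on all layers $j<t$ of the label $(k,n)$. It is then supported on $\mathcal H_{(k,n)}(1)$, and (b) gives $W_{n,i}=0$.

### B. Achievable Rate and File Size

Put $\theta=t/h$. The set $\mathcal H_k(3)$ has density $(1-\theta)(1-3/\Delta)$. Scheme U transmits $(h-t)\big(h^N-(h-t)^N\big)$ blocks, and each file has $th^N$ blocks.

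In Scheme C we have $(N-1)\lambda<w$. By (1), each of $g_{(k,1)},\dots,g_{(k,N)}$ has a coordinate equal to $1$ at which the others are $0$. The $N$ layers of a uniform point are therefore independent, and the sums $Z_{k,j}$ occupy

$$\frac{t}{h-t}(1-\theta^N)=\rho_N(\theta)$$

files. The uncoded part of the cache occupies $N/\Delta$ files. We obtain the following parameters.

| Scheme | Cache size at most | Rate | File size $F$ |
|---|---|---|---|
| U | $N(\theta+3/\Delta)$ | $\rho_N(1-\theta)$ | $th^N\lvert G\rvert$ |
| U′ | $N(\theta+3/\Delta)$ | $(1-\theta)/\theta$ | $t\lvert G\rvert$ |
| C | $\rho_N(\theta)+N/\Delta$ | $N(1-\theta)$ | $h(h-t)\lvert G\rvert$ |

**Theorem 2.** *Fix $0<p<1$ and $\varepsilon>0$.*

*(a) There is a constant $C=C(p,\varepsilon)$ such that, for all $N$ and all $K\ge3$, a binary linear scheme with uncoded placement achieves*

$$M\le Np,\qquad R\le\rho_N(1-p)+\varepsilon,\qquad F\le K^{C\log\log K}.$$

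*(b) For each $N$ there is a constant $C=C(N,p,\varepsilon)$ such that, for all $K\ge3$, a binary linear scheme achieves*

$$M\le\rho_N(p)+\varepsilon,\qquad R\le N(1-p),\qquad F\le K^{C\log\log K}.$$

*Proof.* (a) We have $\rho_N'(x)\le(1-x)^{-2}$ for every $N$. So there is a rational $\theta\in(0,p)$, independent of $N$, with $\rho_N(1-\theta)\le\rho_N(1-p)+\varepsilon/2$. Choose $\Delta$ with $\theta+3/\Delta\le p$.

The rate of U′ exceeds that of U by $(1-\theta)^{N+1}/\theta$. Use U′ when this is at most $\varepsilon/2$, and use U otherwise. In the latter case $N$ is bounded in terms of $p$ and $\varepsilon$.

(b) Choose a rational $\theta\in[p,1)$ with $\rho_N(\theta)\le\rho_N(p)+\varepsilon/2$. Use C with $\Delta\ge\max\{3,N,2N/\varepsilon\}$.

In both cases $h$, $\Delta$ and $F/|G|$ are bounded, and $\lambda=O(\log K)$. Equation (2) gives the size bound. Writing field elements in binary preserves linearity and uncoded placement, and multiplies $F$ by $\lceil\log_2h\rceil$. ∎

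## IV. Comparison with the State of the Art

By [3], the least worst-case rate under uncoded placement, with arbitrary delivery and unlimited file size, is

$$\sum_{i=1}^{\min(N,K)}\binom{K-i}{\tau}\Big/\binom K\tau\qquad\text{at } M=\frac{N\tau}{K},\quad \tau=0,\dots,K, \tag{5}$$

with linear interpolation in between. The binary linear scheme of [3] attains it with $F=\binom K\tau$.

The $i$th term of (5) is at most $(1-\tau/K)^i$, and it tends to $(1-p)^i$ when $\tau/K\to p$. So (5) tends to $\rho_N(1-p)$, uniformly in $N$. The rate in Theorem 2(a) is therefore within $\varepsilon+o(1)$ of the optimum under uncoded placement. That optimum is within a factor $2.00884$ of the optimum over all schemes [12].

For $N\le K$ and a large enough field, the linear schemes of Tian and Chen [4] achieve

$$(M,R)=\left(\frac{\tau\,[(N-1)\tau+K-N]}{K(K-1)},\ \frac{N(K-\tau)}K\right),\qquad\tau=0,\dots,K, \tag{6}$$

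again with $\binom K\tau$ symbols per file. At rate $N(1-p)$, their cache size tends to $p+(N-1)p^2$. The value $\rho_N(p)$ in Theorem 2(b) equals this for $N=2$ and is strictly smaller for $N\ge3$.

The two curves of Theorem 2 are mirror images. An exchange of the roles of cache and broadcast also appears in demand-private caching with two users and two files [13].

### A. Two Files

The complete two-file tradeoff over all schemes is known for $K\le3$ [1], [14]; see [15] for a recent account. For linear schemes we prove the following bounds in Appendix A.

**Theorem 3.** *Every linear scheme for two files and $K\ge2$ users satisfies*

$$R\ge\Big(1+\frac{2s}{K-1}\Big)\Big(1-\frac M2\Big)-\frac{s(s+1)}{K(K-1)} \tag{7}$$

*for each integer $0\le s\le(K-1)/2$, and*

$$M+R\ge2-\frac{\lfloor K/2\rfloor\lceil K/2\rceil}{K(K-1)} . \tag{8}$$

*If $K\ge4$, the inequalities (7) also hold with $M$ and $R$ exchanged and $K$ replaced throughout by $\lfloor K/2\rfloor$.*

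The cases $s=0$ and $s=1$ of (7) are known to hold without linearity [1], [14].

For two files, the points (5) are

$$(M_s,R_s)=\Big(2-\frac{2s}K,\ \frac sK+\frac{s(s-1)}{K(K-1)}\Big),\qquad s=K-\tau .$$

The boundary line of (7) joins the points with indices $s$ and $s+1$. The boundary line of (8) joins the point $s=\lfloor K/2\rfloor$ to the point (6) with $\tau=\lfloor K/2\rfloor$, whose cache size is below $3/4$. Thus (7) and (8) give the exact linear tradeoff for every $K\ge2$ and $3/4\le M\le2$, when the field and the file size may be chosen freely.

As $K$ grows, the bounds meet our schemes at every cache size.

**Corollary 4.** *Let $N=2$ and fix $0<M<2$. As $K\to\infty$, the optimal rate of linear schemes with unlimited file size tends to*

$$R^*(M)=\begin{cases}3-\sqrt{1+4M},& M\le 3/4,\\ 7/4-M,&3/4\le M\le1,\\ (2-M)(4-M)/4,& M\ge1.\end{cases}$$

*For each fixed $\varepsilon>0$, the rate $R^*(M)+\varepsilon$ is achieved by linear schemes with files of $K^{O(\log\log K)}$ bits.*

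*Proof.* Parts (b) and (a) of Theorem 2 give the first and third pieces, by continuity. Memory sharing with rational weights gives the middle piece. It needs a file size of at most a constant times the product of the two sizes.

Conversely, as $K\to\infty$, Theorem 3 yields $M+R\ge7/4$ and

$$R\ge(1+2\sigma)\Big(1-\frac M2\Big)-\sigma^2,\qquad M\ge(1+2\sigma)\Big(1-\frac R2\Big)-\sigma^2$$

for all $0\le\sigma\le1/2$. For $M\ge1$, take $\sigma=1-M/2$ in the first inequality. For $M\le3/4$, take $\sigma$ with $\sigma+\sigma^2=M$ in the second. ∎

For instance, the example of [2] has $M=1/2$ and rate $1.35$ with six users. At this cache size, our scheme approaches $3-\sqrt3\approx1.268$ for any number of users.

### B. Minimum Size of the Files at the Exact Optimum

The files can be shortened only if some loss in rate is allowed. The next theorem is proved in Appendix B. A related bound for regular placement delivery arrays appears in [6]; here the placement may be coded.

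**Theorem 5.** *Let $1\le s\le K/2$ be an integer. If a linear scheme for two files achieves $(M_s,R_s)$, then $\binom Ks$ divides $F$.*

The scheme of [3] thus has the smallest possible number of symbols per file among linear schemes at these points. At $M=1$ with $K$ even, the optimal linear rate is $\frac34-\frac1{4(K-1)}$, and attaining it requires $\binom K{K/2}$ symbols per file. The rate $\frac34+\varepsilon$ requires only $K^{O(\log\log K)}$.

## V. Conclusion

At a fixed memory ratio, quasi-polynomial files suffice to approach the optimal many-user rate under uncoded placement. For two files, they suffice to approach the optimal many-user rate of all linear schemes.

The constants in (2) are large, so the improvement is asymptotic. We have not determined whether polynomial file size suffices, whether nonlinear codes can beat $R^*(M)$ in the limit, or the exact linear tradeoff for finite $K$ at all $M<3/4$.

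## Appendix A

We use the standard uncrossing operation, which replaces two subspaces by their sum and their intersection.

**Proposition 6.** *Let $U_k,L_k$, $k\in[K]$, be subspaces of an $F$-dimensional space $V$, with $U_k\cap L_k=0$. For every integer $s\ge0$,*

$$\sum_{j\ne k}\dim(U_j\cap L_k)\le(K-1-2s)\sum_j\dim U_j+s(s+1)F. \tag{9}$$

*If equality holds, then $\sum_j\dim(U_j\cap T)\le(s+1)\dim T$ for every subspace $T$.*

*Proof.* Set $\Gamma_0^k=V$ for all $k$. For $i\ge1$, set $\Gamma_i^0=0$ and

$$\Gamma_i^k=\Gamma_i^{k-1}+(\Gamma_{i-1}^{k-1}\cap U_k).$$

By induction these spaces decrease in $i$ and vanish for $i>k$. The two summands intersect in $\Gamma_i^{k-1}\cap U_k$. Writing $a_i^k(T)=\dim(\Gamma_i^{k-1}\cap U_k\cap T)$, we get

$$\dim(\Gamma_i^k\cap T)-\dim(\Gamma_i^{k-1}\cap T)\ge a_{i-1}^k(T)-a_i^k(T),$$

with equality for $T=V$. Summing over $i\ge1$ and over the steps gives

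$$\sum_{j\le k}\dim(U_j\cap T)\le\sum_{i\ge1}\dim(\Gamma_i^k\cap T), \tag{10}$$

again with equality for $T=V$. Using (10) and $U_k\cap L_k=0$,

$$\begin{aligned}\sum_{j<k}\big[\dim U_j-\dim(U_j\cap L_k)\big]&\ge\sum_{i\ge1}\big[\dim\Gamma_i^{k-1}-\dim(\Gamma_i^{k-1}\cap L_k)\big]\\&\ge\sum_{i\ge1}a_i^k(V)\\&=\sum_{i\ge1}(i-1)\big[\dim\Gamma_i^k-\dim\Gamma_i^{k-1}\big].\end{aligned}$$

Summed over $k$, the last expression equals

$$s\sum_j\dim U_j+\sum_{i\ge1}(i-1-s)\dim\Gamma_i^K\ \ge\ s\sum_j\dim U_j-\binom{s+1}2F .$$

Adding the same bound for the reversed order of the indices proves (9). Equality forces $\Gamma_i^K=0$ for $i>s+1$, and (10) then gives the last claim. ∎

*Proof of Theorem 3.* Write the space of libraries as $A\oplus B$, with $\dim A=\dim B=F$. Let $C_j$ be the kernel of the cache map of user $j$, and let $D$ be the kernel of a broadcast. Put $U_j=C_j\cap B$ and $L=D\cap B$.

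If user $j$ requests $B$, then $U_j\cap L=0$. If user $j$ requests $A$, then $C_j\cap D\subseteq B$, so

$$\dim(U_j\cap L)=\dim(C_j\cap D)\ge\dim C_j+\dim D-2F. \tag{11}$$

Let $L_k$ come from the demand in which only user $k$ requests $B$. Let $cF$ be the average of $\dim C_j$, so that $c\ge2-M$. By (9) and (11),

$$K(K-1)(c-R)F\le(K-1-2s)\sum_j\dim(C_j\cap B)+s(s+1)F. \tag{12}$$

The same holds with $A$ in place of $B$. Also $\dim(C_j\cap A)+\dim(C_j\cap B)\le\dim C_j$. For $s\le(K-1)/2$, averaging the two bounds gives

$$R\ge\Big(1+\frac{2s}{K-1}\Big)\frac c2-\frac{s(s+1)}{K(K-1)},$$

which implies (7).

For (8), take $s=(K-1)/2$ in (12) if $K$ is odd. If $K$ is even, average (12) over $s=K/2-1$ and $s=K/2$.

For the last claim, let $n=\lfloor K/2\rfloor$ and form disjoint pairs of users $(j,j')$, $j\in[n]$. In the $k$th demand, user $k$ requests $B$, the other unprimed users request $A$, and each primed user requests the opposite of its partner. Let $D_k$ be the kernel of this broadcast.

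Apply (9) with the spaces $D_k\cap B$ as the first family and $C_j\cap B$ as the second. Apply it again with $D_k\cap A$ and $C_{j'}\cap A$. In both cases the diagonal intersections are zero. The others have dimension at least $\dim D_k-MF$, by (11) and its counterpart for $A$. The preceding calculation now applies with $D_k$, $M$, $n$ in place of $C_j$, $R$, $K$. ∎

## Appendix B

*Proof of Theorem 5.* Keep the subspaces $U_j,L_k\subseteq B$ used in (12), and put

$$\gamma=(2-M_s-R_s)F=\frac{s(K-s)}{K(K-1)}F .$$

The point $(M_s,R_s)$ meets (7) with equality at index $s-1$. So every step in its derivation is an equality. In particular, $\dim(U_j\cap L_k)=\gamma$ for $j\ne k$, and (9) is tight at index $s-1$. Since $K+1-2s>0$, this gives $\sum_j\dim U_j=sF$. Proposition 6 also gives

$$\sum_j\dim(U_j\cap T)\le s\dim T\qquad\text{for every subspace }T\subseteq B. \tag{13}$$

*Step 1: the file splits into subfiles.* Taking $T=L_k$ in (13) gives $\dim L_k\ge(K-s)F/K$, and hence $\dim U_k\le sF/K$. The sum of the $\dim U_k$ forces equality in both. Therefore $B=U_k\oplus L_k$, and (13) is tight for each $L_k$.

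Let $\pi_k$ be the projection onto $U_k$ along $L_k$. For every $i$,

$$\dim\big(U_i\cap(L_j+L_k)\big)+\dim(U_i\cap L_j\cap L_k)\ge\dim(U_i\cap L_j)+\dim(U_i\cap L_k).$$

Summed over $i$, the right side equals $s(\dim L_j+\dim L_k)$, and by (13) the left side is at most this. So equality holds for each $i$. The case $i=k$ gives

$$\pi_kL_j=U_k\cap(L_j+L_k)=U_k\cap L_j\subseteq L_j .$$

Now exchange the families $U$ and $L$. Then (9) is tight at index $K-s-1$, both sides being $s(K-s)F$. Thus $\sum_k\dim(L_k\cap T)\le(K-s)\dim T$ for all $T$, with equality for $T=U_j$. The same argument gives $(I-\pi_k)U_j\subseteq U_j$.

Each $\pi_k$ preserves both $U_j$ and $L_j$, so the projections commute. Their joint eigenspaces give

$$B=\bigoplus_{S\subseteq[K]}B_S,\qquad U_j=\bigoplus_{S\ni j}B_S,\qquad L_j=\bigoplus_{S\not\ni j}B_S .$$

By (13), $B_S=0$ when $|S|>s$. Since $\sum_S|S|\dim B_S=sF$, only sets of size $s$ occur. If $s=1$, each subfile has dimension $F/K$ and we are done. Assume $s\ge2$.

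*Step 2: the subfiles have equal size.* Fix two users $a,b$, and let $J$ be the set of the others. Let $L$ come from the demand in which exactly $a$ and $b$ request $B$. Then $L\cap U_a=L\cap U_b=0$, and (11) gives $\dim(L\cap U_j)\ge\gamma$ for $j\in J$.

For $E\subseteq J$, put $B^E=\bigoplus_{S\cap J=E}B_S$ and $\mu(E)=\dim(B^E\cap L_a)$. For a family $\mathcal E$ of subsets of $J$, define

$$f(\mathcal E)=\dim\Big(L\cap\bigoplus_{E\in\mathcal E}B^E\Big).$$

The function $f$ is supermodular. List the subsets of $J$ in order of nonincreasing size, and let $\ell(E)$ be the increase of $f$ when $E$ is added to its predecessors. Extend $\ell$ and $\mu$ additively to families.

Supermodularity gives $f\le\ell$, with equality on initial segments of the list. The condition $L\cap U_a=0$ gives $f\le\mu$. With $\mathcal E_j=\{E:j\in E\}$ and $\mathcal F_i=\{E:|E|\ge i\}$, we obtain

$$\begin{aligned}(K-2)\gamma&\le\sum_{j\in J}f(\mathcal E_j)\le\sum_{j\in J}\ell(\mathcal E_j)=\sum_{i\ge1}\ell(\mathcal F_i)\\&\le\sum_{i\ge1}\mu(\mathcal F_i)=\sum_{j\in J}\dim(U_j\cap L_a)=(K-2)\gamma .\end{aligned}$$

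Hence $f(\mathcal E_j)=\ell(\mathcal E_j)$ for all $j\in J$, and $\ell(\mathcal F_i)=\mu(\mathcal F_i)$ for all $i\ge1$.

The families on which $f=\ell$ are closed under intersection, because $\ell-f$ is nonnegative and submodular. For nonempty $E$, the family of supersets of $E$ is $\bigcap_{j\in E}\mathcal E_j$. Therefore

$$\sum_{E'\supseteq E}\ell(E')\le\sum_{E'\supseteq E}\mu(E').$$

Downward induction on $|E|$ now shows that $\ell(E)=\mu(E)$ for every nonempty $E$. Indeed, equality on larger sets gives $\ell(E)\le\mu(E)$, and the two functions have equal sums over the sets of each positive size.

For $|E|=s-1$, this says $\ell(E)=\dim B_{E\cup\{b\}}$. The definition of $\ell$ is symmetric in $a$ and $b$, so also $\ell(E)=\dim B_{E\cup\{a\}}$. Any two $s$-subsets of $[K]$ are connected by such exchanges. All $\binom Ks$ subfiles therefore have the same dimension, and $\binom Ks$ divides $F$. ∎

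## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[2] S. Sahraei and M. Gastpar, "$K$ users caching two files: An improved achievable rate," arXiv:1512.06682.

[3] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," arXiv:1609.07817.

[4] C. Tian and J. Chen, "Caching and delivery via interference elimination," arXiv:1604.08600.

[5] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca and A. G. Dimakis, "Finite-length analysis of caching-aided coded multicasting," *IEEE Trans. Inf. Theory*, 2016.

[6] Q. Yan, M. Cheng, X. Tang and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, 2017.

[7] C. Shangguan, Y. Zhang and G. Ge, "Centralized coded caching schemes: A hypergraph theoretical approach," *IEEE Trans. Inf. Theory*, 2018.

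[8] K. Shanmugam, A. M. Tulino and A. G. Dimakis, "Coded caching with linear subpacketization is possible using Ruzsa–Szemerédi graphs," *Proc. IEEE ISIT*, 2017.

[9] X. Zhang, G. Caire and M. Ji, "Taming subpacketization without sacrificing communication: A packet type-based framework for D2D coded caching," arXiv:2602.12220.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky, "Monotonicity testing over general poset domains," *Proc. ACM STOC*, 2002.

[11] A. Goel, M. Kapralov and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," *Proc. ACM-SIAM SODA*, 2012.

[12] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[13] V. R. Aravind, P. K. Sarvepalli and A. Thangaraj, "Subpacketization in coded caching with demand privacy," *Proc. National Conference on Communications*, 2020.

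[14] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," arXiv:1611.00024.

[15] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045.
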